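\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=28mm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Pt}{\tilde{\mathbb P}}
\newcommand{\Et}{\tilde E_t}

\title{Separation of Variables for Non-Adapted Integrals\\
in Small-Noise Nonlinear Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Kurisaki's convergence theorem and
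generalized It\^o formula for non-adapted Riemann sums built from the means
and covariances of the Kalman--Bucy smoother. These sums arise in small-noise
expansions of the nonlinear filter. We work under the original assumptions;
in particular, the observation noise covariance is deterministic, locally
integrable and uniformly positive definite. We show that each such sum is
exactly a finite combination of adapted Riemann sums, with It\^o processes as
coefficients. Convergence then follows from the usual approximation of It\^o
integrals, and the generalized It\^o formula from the ordinary product rule.
The argument yields convergence in every $L^p$, $1\le p<\infty$, under the
reference measure, with the supremum over a compact time interval inside the
expectation. We also recover the finite closure of the expansion coefficients
of any fixed order, with a number of variables polynomial in the system
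dimension.
\end{abstract}

\section{Introduction}

Filtering is concerned with the law of a signal $X_t$ given the history
$\mathcal Y_t$ of a noisy observation. When the model is linear and Gaussian,
finitely many equations determine this law \citep{kb1961}. Nonlinear models
generally admit no such description \citep{hms1983}, and it is natural to
expand their filters around a linear one. Three lines of earlier work bear on
the coefficients of such an expansion.

\textbf{(i) Polynomial functionals of linear models.}
\citet{mw1978} used Gaussian moment formulas and the linear smoother to
construct finite-dimensional filters for finite Volterra series with
separable kernels. \citet{hazewinkel1981} observed that the Lie algebra of a
perturbed linear filtering problem can become finite-dimensional modulo a
power of the perturbation parameter.

\textbf{(ii) Anticipating stochastic calculus.}
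Smoothed estimates depend on later observations, so their integrals against
the observation are not It\^o integrals. General tools for this situation
include the It\^o--Ventzell formula of \citet{op1989} and the forward integral
of \citet{rv1993}.

\textbf{(iii) Small-system-noise expansions.}
\citet{k2025} proposed an expansion in the size of the signal noise, together
with a formal differentiation rule, and \citet{k2026a} estimated the
remainder. \citet{k2026b} applied Wick's formula to the discretized
coefficients. The main theorem of that paper, Theorem~4.12, states that every
resulting sum converges and that its limit obeys a generalized It\^o formula.
Finite closure of the coefficients is a consequence. Later, \citet{k2026c}
obtained closure, with a sharper count of variables, from a generalized
Kushner--Stratonovich equation and a vanishing property of cumulants. That
route bypasses the individual Wick terms. For the theorem about these terms,
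the original proof is the only one we know.

The difficulty is that the summand at time $s$ contains the smoothed mean
$\mu_{s;t}$, which depends on the observation up to the terminal time $t$. The
original proof establishes convergence and the It\^o formula together, by
induction on a degree. It applies variation of constants to each summand,
expands a correction term on each mesh cell, and controls the pieces by eight
Gaussian estimates uniform in the mesh.

The present paper removes the anticipation before any limit is taken. We write
\[
  \mu_{s;t}=\nu_s+\Psi(s)M_t,
\]
where $\Psi$ is deterministic, $\nu$ is adapted and continuously
differentiable, and $M$ is an It\^o process. The future enters only through
$M_t$, which does not depend on the summation index and can be moved outside
the sum. This has two consequences:
\begin{itemize}
\item what remains inside is a left-point sum for an ordinary iterated It\^o
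  integral, so no special mesh estimate is needed;
\item the limit is a finite sum of products of It\^o processes, and the
  correction term in the generalized It\^o formula is their quadratic
  covariation.
\end{itemize}

The ingredients are known. The formula for $\mu_{s;t}$ is a rearrangement of
the Bryson--Frazier smoother in the innovation form of \citet{kf1968}. Moving
a random factor outside an integral is a basic property of forward integrals,
and separable kernels are central to \citet{mw1978}. The separated form of the
smoothing covariance appears in \citet[Lemma~4.11]{k2026b}, where it serves to
prove the mesh estimates. Our contribution is to separate the whole summand,
including its random factors, and to show that this alone gives the theorem.
Besides standard stochastic calculus, the proof uses only the Kalman--Bucy
theorem.

Section~\ref{sec:setup} fixes the model and derives the smoothing equations.
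Section~\ref{sec:example} shows the method on a scalar term.
Section~\ref{sec:main} proves the main result, Theorem~\ref{thm:main}, and
deduces finite closure. Section~\ref{sec:discussion} comments on the scope of
the argument.

\section{Setting and preliminary results}\label{sec:setup}

\subsection{Model}
Following \citet{k2026b}, consider
\begin{align*}
  dX_t^\epsilon&=\alpha(X_t^\epsilon)\,dt+\epsilon\beta(X_t^\epsilon)\,dV_t,
    &X_0^\epsilon&=x_0\in\mathbb R^{d_1},\\
  dY_t^\epsilon&=h(X_t^\epsilon)\,dt+\sigma(t)\,dW_t,
    &Y_0^\epsilon&=0\in\mathbb R^{d_2},
\end{align*}
where $V$ and $W$ are independent Brownian motions and $V$ has dimension
$m_1$. The functions $\alpha,\beta,h$ are smooth. All derivatives of order
$\ge0$ of $\alpha$ and $\beta$ are bounded, and those of $h$ grow at most
polynomially. The deterministic matrix $R=\sigma\sigma^\top$ is locally
integrable and has a bounded inverse. It need not be continuous.

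Fix $\epsilon$ and an arbitrary $T>0$; all times lie in $[0,T]$. Put
$X^{[p]}=\partial_\epsilon^pX^\epsilon|_{\epsilon=0}$. The path $X^{[0]}$ is
deterministic. As in the original paper, we center the observation and work
with $Y_t=Y^\epsilon_t-\int_0^th(X^{[0]}_s)\,ds$, whose augmented filtration
is $\{\mathcal Y_t\}$. Define the continuous matrix functions
\[
  a=\begin{pmatrix}\partial\alpha(X^{[0]})&0\\0&0\end{pmatrix},\qquad
  b=\begin{pmatrix}\beta(X^{[0]})\\ \mathrm{Id}\end{pmatrix},\qquad
  c=\begin{pmatrix}\epsilon\,\partial h(X^{[0]})&0\end{pmatrix}.
\]
Then $\bar X=(X^{[1]},V)$ solves $d\bar X_t=a\bar X_t\,dt+b\,dV_t$ with
$\bar X_0=0$.

Girsanov's theorem, applied conditionally on $V$, gives two measures $\Q$ and
$\Pt$ equivalent to the original one. Under both, $V$ is a Brownian motion, and
\[
  dY_t=\sigma\,d\bar W_t\quad\text{under }\Q,\qquad
  dY_t=c\bar X_t\,dt+\sigma\,d\tilde W_t\quad\text{under }\Pt,
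\]
with Brownian motions $\bar W$ and $\tilde W$ independent of $V$. We call $\Q$
the reference measure. Write $\Et=E_{\Pt}[\,\cdot\mid\mathcal Y_t]$, and let
$\Cov_t$ be the corresponding conditional covariance. By Bayes' formula, $\Et$
is the tilted expectation of \citet{k2026b}.

\subsection{Coefficients of the expansion}
For a polynomial $f$, let $f^{[j]}_t$ and $h^{[j]}_t$ be the $j$-th Taylor
coefficients in $\epsilon$ of $f(X_t^\epsilon)$ and $h(X_t^\epsilon)$. Set
$\mathcal I^{[0]}=1$, $\mathcal I^{[1]}=0$ and
\begin{equation}\label{eq:likelihood}
  \mathcal I^{[i]}_t=\sum_{l=2}^i\int_0^t\mathcal I^{[i-l]}_s
   (h^{[l]}_s)^\top R^{-1}(dY_s-c\bar X_s\,ds)\qquad(i\ge2).
\end{equation}
The $n$-th order expansion of $E[f(X_t^\epsilon)\mid\mathcal Y_t]$ in
\citet[Theorem~2.3]{k2026b} is an explicit polynomial in $\epsilon$, the
quantities
\begin{equation}\label{eq:coeff}
  \Et\bigl[f^{[j]}_t\,\mathcal I^{[i]}_t\bigr]\qquad(i+j\le n),
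\end{equation}
and the same quantities for $f=1$. This explains the interest of
\eqref{eq:coeff}; the expansion itself is not used in our proofs.

\subsection{The linear smoother}
Under $\Pt$ the pair $(\bar X,Y)$ is Gaussian. Hence $\bar X$ is Gaussian
under $\Et$, with deterministic covariance. For $s,u\le t$, put
\[
  \mu_{s;t}=\Et[\bar X_s],\quad \Gamma(s,u;t)=\Cov_t(\bar X_s,\bar X_u),\quad
  \mu_t=\mu_{t;t},\quad\Gamma(t)=\Gamma(t,t;t).
\]
The Kalman--Bucy theorem \citep[Theorem~10.3]{ls2001} applies to any such
linear system with bounded measurable $a,b,c$ and with $R$ as above. It states
that
\begin{align}
  d\mu_t&=a\mu_t\,dt+\Gamma c^\top R^{-1}(dY_t-c\mu_t\,dt),&\mu_0&=0,
    \label{eq:kb1}\\
  \Gamma'&=a\Gamma+\Gamma a^\top+bb^\top-\Gamma c^\top R^{-1}c\,\Gamma,
    &\Gamma(0)&=0.\label{eq:kb2}
\end{align}

\begin{proposition}\label{prop:smoother}
For fixed $s,u$ and for $t\ge\max(s,u)$, with $a,c,R$ evaluated at $t$,
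\begin{align}
  \partial_t\Gamma(t,s;t)&=\{a-\Gamma(t)c^\top R^{-1}c\}\,\Gamma(t,s;t),
    \label{eq:sm1}\\
  d_t\mu_{s;t}&=\Gamma(t,s;t)^\top c^\top R^{-1}(dY_t-c\mu_t\,dt),
    \label{eq:sm2}\\
  \partial_t\Gamma(s,u;t)&=-\Gamma(t,s;t)^\top c^\top R^{-1}c\,\Gamma(t,u;t).
    \label{eq:sm3}
\end{align}
In \eqref{eq:sm1} the derivative acts on both occurrences of $t$.
\end{proposition}

\begin{proof}
We use the classical device of enlarging the state. The process
$(\bar X_t,\bar X_{t\wedge s},\bar X_{t\wedge u})$ solves a linear equation
whose second and third blocks have zero coefficients after times $s$ and $u$,
respectively. Its observation matrix is $(c,0,0)$. For this system, the second
block of \eqref{eq:kb1} is \eqref{eq:sm2}, and the blocks $(1,2)$ and $(2,3)$
of \eqref{eq:kb2} are \eqref{eq:sm1} and \eqref{eq:sm3}.
\end{proof}

\section{Separation of variables: a scalar example}\label{sec:example}

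Before treating general sums, we look at a term of the third-order
coefficient in dimension one. In this section only, $a,c,\mu,\Gamma$ refer to
the scalar linear system $X^{[1]}$. Put $\gamma=h''(X^{[0]})$ and
$\eta_t=\int_0^tR^{-1}dY$, and consider
\[
  I_t^\delta=\sum_u\gamma(u)\,\mu_{u;t}\,\Gamma(t,u;t)\,
   (\eta_{u+\delta}-\eta_u),
\]
where $u$ runs over the nonnegative multiples of $\delta$ with $u+\delta<t$.

Equation \eqref{eq:sm1} is linear, so $\Gamma(t,u;t)=U(t)\Psi(u)$, where $U$
is its fundamental solution and $\Psi=\Gamma/U$. Equation \eqref{eq:sm2} then
gives $\mu_{u;t}=\nu_u+\Psi(u)M_t$, where $dM=UcR^{-1}(dY-c\mu\,dt)$ and
$\nu=\mu-\Psi M$. Thus
\[
  I_t^\delta=U(t)\sum_u(\gamma\Psi\nu)(u)\,(\eta_{u+\delta}-\eta_u)
   +U(t)M_t\sum_u(\gamma\Psi^2)(u)\,(\eta_{u+\delta}-\eta_u).
\]
Both sums are adapted. They converge to $J_t=\int_0^t\gamma\Psi\nu\,d\eta$ and
$J^*_t=\int_0^t\gamma\Psi^2d\eta$, so the limit is $I=UJ+UMJ^*$. The product
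rule gives
\[
  dI=\Bigl(a-\frac{c^2\Gamma}{R}\Bigr)I\,dt+\gamma\mu\Gamma\,d\eta
   +\frac cR\,U^2J^*(dY-c\mu\,dt)+\frac cR\,\gamma\Gamma^2\,dt .
\]
This is the equation found for this term in \citet[Section~3]{k2026b}. Its
last summand, the correction caused by anticipation, is
$U\,d\langle M,J^*\rangle$.

\section{Non-adapted sums and their It\^o formula}\label{sec:main}

After defining the sums in Section~\ref{sec:def}, we follow the three steps of
the example.
\begin{enumerate}
\item Adapted iterated sums converge (Section~\ref{sec:adapted}).
\item Every admissible summand separates into functions of a single time
  (Section~\ref{sec:separation}).
\item The product rule gives the differential of the limit
  (Section~\ref{sec:ito}).
\end{enumerate}
The application to the coefficients \eqref{eq:coeff} is in
Section~\ref{sec:closure}.

\subsection{Admissible expressions}\label{sec:def}
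Let $k\ge0$ and $\delta>0$. Consider nonnegative times $u_1,\dots,u_k$ and
$u_{k+1}:=t$ such that $u_i+\delta\le u_{i+1}$. For a function $x$ of time, put
$e_ix=x(u_i)$ and $\Delta_ix=x(u_i+\delta)-x(u_i)$. We list these operators in
chronological order:
\begin{equation}\label{eq:list}
  e_1,\ \Delta_1,\ e_2,\ \Delta_2,\ \dots,\ e_k,\ \Delta_k,\ e_{k+1}.
\end{equation}

\begin{definition}\label{def:adm}
The class $\mathcal A^k$ consists of the finite tensor products
$F(u_1,\dots,u_k;t)$ of factors of the following types, in which each of
$\Delta_1,\dots,\Delta_k$ occurs exactly once:
\begin{itemize}
\item[(a)] $\gamma(u_i)$ or $\Phi(u_i,u_{i+1})$ with $i\le k$, where $\gamma$
  is a deterministic continuous tensor-valued function and $\Phi(u,v)$ is the
  transition operator from $u$ to $v$ of a finite-dimensional deterministic
  linear differential equation with continuous coefficient;
\item[(b)] $\Et[\lambda\bar X]$ or $\Cov_t(\lambda\bar X,\lambda'\bar X)$,
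  where $\lambda,\lambda'$ belong to \eqref{eq:list};
\item[(c)] $\Delta_i\eta$, where $\eta_u$ is $u$, $\int_0^uR^{-1}dr$ or
  $\int_0^uR^{-1}dY_r$.
\end{itemize}
The class $\mathcal B^k$ consists of the finite sums $\sum_iS_i(t)[F^i]$,
where $F^i\in\mathcal A^k$ and the $S_i(t)$ are deterministic linear maps,
measurable and locally bounded in $t$.
\end{definition}

These are the classes of \citet[Definition~4.3]{k2026b}, except that we also
admit $\Gamma(t)$ and transposed covariances as factors. For any expression
$F$ in $k$ variables, define
\[
  \Sigma_t^\delta[F]
   =\sum_{\substack{0\le j_1<\dots<j_k\\ (j_k+1)\delta<t}}
     F(j_1\delta,\dots,j_k\delta;t),
\]
with $\Sigma_t^\delta[F]=F$ if $k=0$. The sums with $F\in\mathcal B^k$ form
the class denoted there by $\mathcal J^k_{t,\delta}$.

\subsection{Adapted sums}\label{sec:adapted}
In this subsection the probability measure is arbitrary; afterwards it is $\Q$
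unless stated otherwise. Put $\|x\|_p=E[\sup_{t\le T}|x_t|^p]^{1/p}$ for
$1\le p<\infty$. Let $\mathscr C$ be the algebra of continuous adapted
processes for which all these norms are finite.

Call a continuous semimartingale $Z$ \emph{regular} if its drift and its
quadratic variation have densities bounded on $[0,T]$ by a random variable
with finite moments of all orders. For such $Z$ and left-continuous adapted
$H$, the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:bdg}
  \Bigl\|\int_0^\cdot H\,dZ\Bigr\|_p\le C_{p,Z}\,\|H\|_{2p}.
\end{equation}
Since $R^{-1}$ is bounded, the three processes $\eta$ in
Definition~\ref{def:adm} are regular under both $\Q$ and $\Pt$.

\begin{lemma}\label{lem:riemann}
Let $\phi^1,\dots,\phi^k\in\mathscr C$, and let $Z^1,\dots,Z^k$ be regular. Put
\begin{equation}\label{eq:iterated}
  J^0=1,\qquad J^i_t=\int_0^tJ^{i-1}_u\phi^i_u\,dZ^i_u,\qquad
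  J^{i,\delta}_t=\Sigma_t^\delta\Bigl[\prod_{l=1}^i\phi^l_{u_l}\Delta_lZ^l\Bigr].
\end{equation}
Then $J^i\in\mathscr C$, and $\|J^{i,\delta}-J^i\|_p\to0$ as $\delta\to0$ for
all $i\le k$ and all $p$.
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{eq:bdg}. Let $\underline t$ be the
largest multiple of $\delta$ strictly below $t$, with $\underline0=0$, and put
$\underline x_t=x_{\underline t}$. For $x\in\mathscr C$, dominated convergence
gives $\|\underline x-x\|_p\to0$. Grouping the sum by its last index shows that
$J^{i,\delta}_t=\int_0^{\underline t}J^{i-1,\delta}_u\,\underline\phi^i_u\,dZ^i_u$.
Hence
\[
  \|J^{i,\delta}-J^i\|_p
   \le C\,\|J^{i-1,\delta}\underline\phi^i-J^{i-1}\phi^i\|_{2p}
     +\|\underline J^i-J^i\|_p .
\]
The right-hand side tends to zero by H\"older's inequality and induction on
$i$, starting from $J^{0,\delta}=1$.
\end{proof}

\subsection{Separation of the time variables}\label{sec:separation}
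Let $U$ be the invertible matrix function solving
$U'=(a-\Gamma c^\top R^{-1}c)U$, $U(0)=\mathrm{Id}$. Define
\begin{gather*}
  M_t=\int_0^tU^\top c^\top R^{-1}(dY_r-c\mu_r\,dr),\qquad
  N(t)=\int_0^tU^\top c^\top R^{-1}c\,U\,dr,\\
  \Psi=\Gamma U^{-\top},\qquad \nu=\mu-\Psi M,\qquad \Lambda=U+\Psi N .
\end{gather*}

\begin{lemma}\label{lem:smoother}
For $u\le s\le t$,
\begin{equation}\label{eq:sep}
  \mu_{s;t}=\nu_s+\Psi(s)M_t,\qquad
  \Gamma(s,u;t)=\{\Lambda(s)-\Psi(s)N(t)\}\Psi(u)^\top .
\end{equation}
The entries of $\mu,M,\nu$ belong to $\mathscr C$. The entries of
$\Psi,\nu,\Lambda$ are regular and continuously differentiable, with
\begin{equation}\label{eq:deriv}
  \Psi'=a\Psi+bb^\top U^{-\top},\qquad \nu'=a\mu-\Psi'M,\qquad
  \Lambda'=aU+\Psi'N .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:sm1}, $\Gamma(t,s;t)=U(t)U(s)^{-1}\Gamma(s)=U(t)\Psi(s)^\top$.
Equations \eqref{eq:sm2} and \eqref{eq:sm3} therefore read
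\[
  d_t\mu_{s;t}=\Psi(s)\,dM_t,\qquad
  d_t\Gamma(s,u;t)=-\Psi(s)\,dN(t)\,\Psi(u)^\top .
\]
Integrating from $s$ to $t$ gives \eqref{eq:sep}. The formula for $\Psi'$
follows from \eqref{eq:kb2} and
$(U^{-\top})'=-(a^\top-c^\top R^{-1}c\,\Gamma)U^{-\top}$. Since
$\Psi U^\top=\Gamma$, we have $\Psi\,dM=d\mu-a\mu\,dt$ and $\Psi N'=aU-U'$,
which give the other two formulas. Finally,
$\mu_t=U(t)\int_0^t\Psi^\top c^\top R^{-1}dY$ by \eqref{eq:kb1}. So
\eqref{eq:bdg} shows that the entries of $\mu$ and $M$, and hence those of
$\nu$ and $\nu'$, belong to $\mathscr C$.
\end{proof}

From now on, $\mu_{s;t}$ denotes the jointly continuous version given by
\eqref{eq:sep}.

\begin{proposition}\label{prop:sep}
Every scalar component of $F\in\mathcal A^k$ is a finite sum of terms
\begin{equation}\label{eq:term}
  \xi_t\prod_{i=1}^k\phi^i_{u_i}\,\Delta_iZ^i ,
\end{equation}
where the processes $\xi,\phi^i,Z^i$ do not depend on $\delta$. Here $\xi$ and
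$\phi^i$ are polynomials in $(\mu,M)$ with deterministic continuous
coefficients, and the coefficients of $\xi$ are absolutely continuous. Each
$Z^i$ is an entry of $\nu$, $\Psi$, $\Lambda$ or one of the processes $\eta$.
In particular, $\xi,\phi^i\in\mathscr C$ and $Z^i$ is regular.
\end{proposition}

\begin{proof}
After transposing a covariance factor if necessary, we may assume that
$\lambda$ does not precede $\lambda'$ in \eqref{eq:list}. The two operators are
not the same difference $\Delta_i$, so every time used by $\lambda$ is at least
every time used by $\lambda'$. By linearity, \eqref{eq:sep} gives
\begin{equation}\label{eq:factors}
\begin{split}
  \Et[\lambda\bar X]&=\lambda\nu+(\lambda\Psi)M_t,\\
  \Cov_t(\lambda\bar X,\lambda'\bar X)
   &=\{\lambda\Lambda-(\lambda\Psi)N(t)\}(\lambda'\Psi)^\top .
\end{split}
\end{equation}
Also $\Phi(u_i,u_{i+1})=\Phi(0,u_{i+1})\Phi(0,u_i)^{-1}$. Substitute these
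identities into $F$ and multiply out the entries. Each resulting product
contains each $\Delta_i$ once, applied to a single process $Z^i$. Collect the
factors evaluated at $u_i$ into $\phi^i$, and those evaluated at $t$ into
$\xi$.
\end{proof}

\subsection{Convergence and the generalized It\^o formula}\label{sec:ito}
We first describe the boundary terms in the formula. The coefficient of $dY$
in the differential of a tensor is a $d_2$-tuple of tensors. For two such
tuples, write $\langle A,B\rangle_R=\sum_{p,q}R_{pq}A^p\otimes B^q$.

Let $F\in\mathcal A^k$ with $k\ge1$. Permuting tensor indices, place the factor
containing $\Delta_k$ last, and write
\[
  F=\theta\otimes\Delta_kw .
\]
Here $w(s)$ is that factor with $\Delta_k$ replaced by evaluation at
$s\in[u_k,t]$. The identities \eqref{eq:factors} apply to $\theta$ and $w(s)$
whenever $u_k\le s\le t$. Define $z$, $g$ and $\chi$ by
\begin{equation}\label{eq:zgchi}
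  d_sw=z\,ds+g(s)^\top dY_s,\qquad d_t\theta=A\,dt+\chi^\top dY_t,
\end{equation}
and let a bar denote evaluation at $u_k=s=t$.

These quantities are explicit. For a last factor of type (b),
Lemma~\ref{lem:smoother} shows that $z$ is continuous in $(u_k,s,t)$, and
\eqref{eq:deriv} gives the first three rows of the following table.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
  \Delta_kw&\bar z&g\\\hline
  \Et[\Delta_k\bar X]&a(t)\mu_t&0\\
  \Cov_t(\Delta_k\bar X,\lambda\bar X),\ \lambda\text{ preceding }\Delta_k
    &a(t)\Cov_t(\bar X_t,\lambda\bar X)|_{u_k=t}&0\\
  \Cov_t(\Delta_k\bar X,\bar X_t)&a(t)\Gamma(t)+b(t)b(t)^\top&0\\
  \Delta_k\eta,\ \eta_u=u&1&0\\
  \Delta_k\eta,\ \eta_u=\int_0^uR^{-1}dr&R(t)^{-1}&0\\
  \Delta_k\eta,\ \eta_u=\int_0^uR^{-1}dY_r&0&R^{-1}
\end{array}
\]
For $\chi$ we take the version given by the product rule. Only $M_t$
contributes a $dY_t$-term in \eqref{eq:factors}. Hence $\chi$ is obtained from
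$\theta$ by replacing one mean factor $\Et[\lambda\bar X]$ with
\[
  R^{-1}c\,U(t)(\lambda\Psi)^\top=R^{-1}c\,\Cov_t(\bar X_t,\lambda\bar X)
\]
and summing over the mean factors. Setting $u_k=t$ identifies $e_k$ with the
terminal evaluation and turns $\gamma(u_k)$ into a deterministic coefficient.
Therefore
\begin{equation}\label{eq:boundary}
  \bar\theta\otimes\bar z,\quad\bar\theta,\quad\bar\chi\ \in\ \mathcal B^{k-1}.
\end{equation}

The following is our main result. It contains Theorem~4.12 of \citet{k2026b},
where $\theta$ is denoted by $\alpha$.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:setup}, the following hold.
\begin{enumerate}
\item[(1)] For every $F\in\mathcal B^k$ there is a
  $\{\mathcal Y_t\}$-adapted process $\Sigma_t[F]$ such that, for every $T>0$
  and $1\le p<\infty$,
  \[
    E_\Q\Bigl[\sup_{t\le T}\bigl|\Sigma^\delta_t[F]-\Sigma_t[F]\bigr|^p\Bigr]
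     \longrightarrow0\qquad(\delta\to0).
  \]
\item[(2)] Let $F\in\mathcal A^k$ with $k\ge1$. Suppose that, for
  $t>u_k+\delta$,
  \begin{equation}\label{eq:hyp}
    d_tF=\Bigl\{P(t)F+\sum_rK_r(t)[G_r]\Bigr\}dt
      +\sum_\ell\bigl(L_\ell(t)[H_\ell]\bigr)^\top dY_t ,
  \end{equation}
  where the sums are finite, $G_r,H_\ell\in\mathcal B^k$, and $P,K_r,L_\ell$
  are progressively measurable linear maps that do not depend on
  $\delta,u_1,\dots,u_k$. Then $I_t=\Sigma_t[F]$ satisfies $I_0=0$ and
  \begin{equation}\label{eq:ito}
  \begin{split}
    dI_t={}&\Bigl\{P(t)I_t+\sum_rK_r(t)\bigl[\Sigma_t[G_r]\bigr]\Bigr\}dt
      +\sum_\ell\Bigl(L_\ell(t)\bigl[\Sigma_t[H_\ell]\bigr]\Bigr)^\top dY_t\\
    &+\Sigma_t[\bar\theta\otimes\bar z]\,dt
      +\bigl(\Sigma_t[\bar\theta]\otimes g(t)\bigr)^\top dY_t
      +\bigl\langle\Sigma_t[\bar\chi],g(t)\bigr\rangle_{R(t)}\,dt .
  \end{split}
  \end{equation}
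\end{enumerate}
\end{theorem}

\begin{proof}
(1) The sum $\Sigma^\delta_t$ of a term \eqref{eq:term} equals
$\xi_tJ^{k,\delta}_t$. By Lemma~\ref{lem:riemann} and H\"older's inequality, it
converges to $\xi_tJ^k_t$ in every norm $\|\cdot\|_p$. This limit is
$\{\mathcal Y_t\}$-adapted, and its definition does not involve $T$. Finite
sums and locally bounded linear maps preserve the convergence, so
Proposition~\ref{prop:sep} proves (1).

(2) We work with one scalar component. Expanding $\theta$ and $\Delta_kw$ as in
Proposition~\ref{prop:sep} and multiplying, we obtain
\[
  F=\sum\xi_t\,\Pi,\qquad \Pi=\pi\,\phi_{u_k}\,\Delta_kZ .
\]
Here and below, an unlabelled $\sum$ runs over the finitely many terms
\eqref{eq:term}, and $\pi$ is the part of the product with $i<k$. Let $J$ and
$J^-$ be the limits of $\Sigma^\delta[\Pi]$ and $\Sigma^\delta[\pi]$. Then
$I=\sum\xi J$, $J_0=0$ and $dJ=J^-\phi\,dZ$. Write
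$d\xi=\dot\xi\,dt+\hat\xi^\top dY$ and $dZ=\dot Z\,dt+\hat Z^\top dY$. It\^o's
product rule gives
\begin{equation}\label{eq:product}
\begin{split}
  dI={}&\sum J\dot\xi\,dt+\sum J\hat\xi^\top dY\\
   &+\sum J^-\phi\,\xi\dot Z\,dt+\sum J^-\phi\,\xi\hat Z^\top dY
    +\sum J^-\phi\,\hat\xi^\top R\hat Z\,dt .
\end{split}
\end{equation}
We show that these are the five terms of \eqref{eq:ito}, in the same order.

For $t>u_k+\delta$, the product $\Pi$ is $\mathcal Y_{u_k+\delta}$-measurable
and constant in $t$, so $d_tF=\sum\Pi\,d\xi_t$. Compare this with
\eqref{eq:hyp}. The semimartingale decomposition is unique and $R$ is
invertible. Hence, for almost every such $t$, almost surely,
\begin{equation}\label{eq:interior}
  \sum\Pi\,\dot\xi_t=P(t)F+\sum_rK_r(t)[G_r],\qquad
  \sum\Pi\,\hat\xi_t=\sum_\ell L_\ell(t)[H_\ell].
\end{equation}

For the boundary terms there are two cases. If $w$ is an entry of
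$\int_0^\cdot R^{-1}dY$, then $Z=w$ in every term, so $\dot Z=z=0$ and
$\hat Z=g$. In this case $\theta=\sum\pi\phi_{u_k}\xi_t$ and
$\chi=\sum\pi\phi_{u_k}\hat\xi_t$. Otherwise every $Z$ is absolutely
continuous, so $\hat Z=g=0$ and $\theta z=\sum\pi\phi_{u_k}\xi_t\dot Z_s$.
Setting $u_k=s=t$, we get in both cases
\begin{equation}\label{eq:edge}
  \sum\pi\phi_t\xi_t\dot Z_t=\bar\theta\bar z,\qquad
  \sum\pi\phi_t\xi_t\hat Z_t=\bar\theta g,\qquad
  \sum\pi\phi_t\hat\xi_t^\top R\hat Z_t=\bar\chi^\top Rg .
\end{equation}

Now take $\delta=1/n$. Only countably many tuples of grid points occur, so one
Lebesgue null set of times $t$ contains all exceptions to \eqref{eq:interior}.
Fix $t$ outside this set, apply $\Sigma^\delta_t$ to \eqref{eq:interior} and
\eqref{eq:edge}, and take limits in probability as $n\to\infty$. On the left,
$\Pi$ and $\pi$ become $J_t$ and $J^-_t$, giving the five coefficients in
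\eqref{eq:product}. On the right, $P(t),K_r(t),L_\ell(t)$ factor out of the
sums, and (1) and \eqref{eq:boundary} give the five coefficients in
\eqref{eq:ito}. The coefficients thus agree $dt\otimes d\Q$-almost everywhere,
and \eqref{eq:product} is \eqref{eq:ito}.
\end{proof}

\begin{remark}\label{rem:degree}
\citet{k2026b} defines the degree of $F\in\mathcal A^k$ as $k$ plus the number
of factors of type (b) that do not involve $e_{k+1}$; for a sum one takes the
maximum. The expressions \eqref{eq:boundary} have smaller degree than $F$,
because $k$ drops by one and no counted factor is created. The original
statement also takes $G_r$ and $H_\ell$ to have smaller degree than $F$.
Theorem~\ref{thm:main} does not need this restriction.
\end{remark}

\subsection{Finite closure}\label{sec:closure}
The separated form also gives the consequences for filtering. Call a process a
\emph{monomial} if it has the form $\gamma(t)q(\bar X_t)J^k_t$, where $J^k$ is
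given by \eqref{eq:iterated} with $\phi^i_u=\gamma_i(u)q_i(\bar X_u)$. Here
$\gamma,\gamma_i$ are deterministic continuous functions, $q,q_i$ are products
of coordinates, and each $Z^i$ is an entry of $V$ or of one of the processes
$\eta$.

\begin{corollary}[Wick--Fubini expansion]\label{cor:wick}
For a monomial as above, the expression
$F=\Et[\gamma(t)q(\bar X_t)\prod_{i}\phi^i_{u_i}\Delta_iZ^i]$ belongs to
$\mathcal B^k$, and for each $t$,
\[
  \Et\bigl[\gamma(t)q(\bar X_t)J^k_t\bigr]=\Sigma_t[F]\qquad\text{a.s.}
\]
\end{corollary}

\begin{proof}
The increments $\Delta_i\eta$ are $\mathcal Y_t$-measurable. What remains is a
conditional moment of entries of the jointly Gaussian vectors $\lambda\bar X$.
Wick's formula writes it as a sum of products of means and covariances, each
of which uses every Gaussian factor once. Hence $F\in\mathcal B^k$. By
Lemma~\ref{lem:riemann} under $\Pt$, the sums
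$\Sigma_t^\delta[F]=\Et[\gamma(t)q(\bar X_t)J^{k,\delta}_t]$ converge in
$L^1(\Pt)$ to the left-hand side. Since $\Pt$ and $\Q$ are equivalent, this
limit is $\Sigma_t[F]$.
\end{proof}

\begin{corollary}[Closure and dimension]\label{cor:closure}
Put $d=d_1+d_2+m_1$ and fix $n\ge1$. Consider either
\begin{enumerate}
\item[(1)] $\Sigma_t[F]$, where $F\in\mathcal B^k$ contains at most $n$ factors
  in total, each with at most $n$ indices taking at most $d$ values; or
\item[(2)] the coefficients \eqref{eq:coeff}.
\end{enumerate}
These processes are polynomials, with deterministic time-dependent
coefficients, in the solution of a closed stochastic differential equation
driven by $Y$. Its dimension is at most $Cd^r$, where $C$ and $r$ depend only
on $n$.
\end{corollary}

\begin{proof}
(1) Take as variables $\mu$, $M$ and, for each term \eqref{eq:term}, the
integrals $J^1,\dots,J^k$. The pair $(\mu,M)$ solves a closed linear equation.
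In $dJ^i=J^{i-1}\phi^i\,dZ^i$, both $\phi^i$ and the coefficients of $dZ^i$ are
polynomials in $(\mu,M)$, by Proposition~\ref{prop:sep} and \eqref{eq:deriv}.
So the system is closed, and $\Sigma_t[F]$ is a deterministic linear
combination of the products $\xi_tJ^k_t$. The terms \eqref{eq:term} are
labelled by the tensor indices of the factors, the summation indices of the
matrix products, and the choices between the two summands in
\eqref{eq:factors}. The number of these labels is bounded in terms of $n$, and
$k\le2n$. This gives the bound.

(2) Finite sums of monomials are closed under integration against the entries
of $V$ and $\eta$. They are also closed under multiplication. This follows from
$d(J\tilde J)=J\,d\tilde J+\tilde J\,dJ+d\langle J,\tilde J\rangle$ by induction
on the total number of integrations, because the bracket of two of these
integrators is zero, $t$, or an entry of $\int_0^tR^{-1}dr$.

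For $p\ge2$, differentiation of the signal equation gives
\[
  dX^{[p]}=\partial\alpha(X^{[0]})X^{[p]}\,dt+A_p\,dt+B_p\,dV,\qquad X_0^{[p]}=0,
\]
where $A_p,B_p$ are polynomials of degree at most $p$ in
$X^{[1]},\dots,X^{[p-1]}$ with deterministic continuous coefficients. By
variation of constants and induction, the entries of $X^{[p]}$ are sums of
monomials. The same then holds for $f^{[j]}$ and $h^{[j]}$ by the chain rule,
for $\mathcal I^{[i]}$ by \eqref{eq:likelihood}, and so for
$f^{[j]}\mathcal I^{[i]}$.

The number of steps in this construction, and the number of coordinate indices
summed in each step, depend only on $n$. It therefore produces polynomially
many monomials in $d$, each with a number of integrations and factors bounded
in terms of $n$. Apply Corollary~\ref{cor:wick} and part (1) to each of them.
\end{proof}

\begin{remark}\label{rem:variables}
The limits $\Sigma[\,\cdot\,]$ themselves can also serve as state variables,
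by the argument of \citet[Theorem~4.17]{k2026b}. First move any factors $\mu_t$
and $\Gamma(t)$ outside $\Sigma_t$. By Proposition~\ref{prop:smoother}, each
remaining factor not counted in the degree is constant in $t$ or solves a
homogeneous linear equation, while the differential of a counted factor
contains only uncounted ones. The product rule thus gives \eqref{eq:hyp} with
$G_r,H_\ell$ of smaller degree and with coefficients affine in $\mu_t$. By
Remark~\ref{rem:degree}, repeating this step and applying \eqref{eq:ito}
terminates. The limits encountered, together with $\mu$, solve a closed system.
\end{remark}

\section{Discussion}\label{sec:discussion}
The anticipation in the admissible sums is carried by the single
finite-dimensional vector $M_t$. Once it is moved outside the sums, their
limits are handled by ordinary It\^o calculus. The proof of
Theorem~\ref{thm:main} uses only the continuity of $a,b,c$, the local
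integrability of $R$ and the boundedness of $R^{-1}$. The matrices $\Gamma$ and
$bb^\top$ may be singular.

We have not optimized the bound in Corollary~\ref{cor:closure}. Moreover, $U$
or $U^{-1}$ may grow exponentially in time. For computation, the variables of
Remark~\ref{rem:variables} or the cumulant coefficients of \citet{k2026c} are
therefore likely to be preferable to the separated variables used in the
proof.

\end{document}
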